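# Convergence Beyond First Order for a Dilated Sparse Grid Method in Stochastic Two-Stage Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse grid approximation of two-stage linear programs with a compact convex first stage, finite recourse costs, and a right-hand side uniformly distributed on $[0,1]^d$. We construct one explicit sequence of Smolyak rules, independent of the problem data, whose error with $K$ scenarios is $O(K^{-1-1/\kappa+\varepsilon})$ for every rational recourse matrix, uniformly in the first stage decision. Here $\kappa\in\{1,\dots,d\}$ bounds the dimension of the second stage dual optimal sets. The order therefore always exceeds one, and it is governed by degeneracy rather than by $d$. For a real recourse matrix, the same bound holds for almost every dilation of the grid. No scenario method has a better exponent on the class of problems with a given $\kappa$. Under quadratic growth, global minimizers of the approximate problem have optimality gap $O(K^{-2+\varepsilon})$. The constants depend on the problem and are not effective. We also show that the first order bound stated by Chen (2011) fails for the dyadic trapezoidal sparse grid when $d\ge3$.

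**Keywords:** Stochastic Optimization, Scenario Generation, Sparse Grid, Degeneracy, Subspace Theorem

## 1. Introduction

In a two-stage linear program, a decision $x$ is fixed before a random vector $\xi\in\mathbb R^d$ is observed, and a corrective decision $y$ is taken afterwards [1]. With randomness in the right-hand side, the problem is

$$\min_{x\in X}\ z(x):=c^Tx+\int\rho(x,\xi)\,P(\mathrm d\xi),\qquad \rho(x,\xi)=\min\{s^Ty:\ Qy=\xi+Tx,\ y\ge0\}.\tag{1}$$

A scenario method chooses nodes $\xi^i$ and real weights $w^i$ and solves

$$\min_{x\in X}\ \tilde z_K(x):=c^Tx+\sum_{i=1}^Kw^i\rho(x,\xi^i).\tag{2}$$

Its quality is measured by $\sup_{x\in X}|z(x)-\tilde z_K(x)|$, as in Henrion and Römisch [2].

Monte Carlo sampling converges with order $1/2$ [3]. For randomized quasi-Monte Carlo, Leövey and Römisch [4] and Heitsch, Leövey and Römisch [5] obtain order $1-\varepsilon$ for the low order ANOVA terms of $\rho$ under a geometric condition. Their bounds contain a remainder that depends on the effective dimension. For a single kink, a similar order can be recovered by first integrating out one variable [6]. Colzani, Gigante and Travaglini [7] show that suitably chosen lattice rules have discrepancy $O(K^{-1}\log^dK)$ on polyhedra with prescribed facet directions.

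Smolyak's sparse grid method [8] combines univariate rules into a multivariate one. On the space $\mathcal W_d^r$ of functions with square integrable mixed derivatives up to order $r$ in each variable, suitable univariate rules give [9]

$$\Big|\int_{[0,1]^d}f-\sum_{i=1}^Kw^if(\xi^i)\Big|\le\beta_{r,d}\,\frac{(\log K)^{(d-1)(r+1)}}{K^r}\,\|f\|_{\mathcal W_d^r}.\tag{3}$$

Chen, Mehrotra and Papp [10] apply the method to stochastic programs with regular integrands. Recourse functions generally do not belong to $\mathcal W_d^1$. An example, for $d\ge2$, is

$$\rho(x,\xi)=\Big|\sum_{j=1}^d(\xi_j-x_j)\Big|,\qquad X=[0,1]^d.\tag{4}$$

Our starting point is Chen [11, Theorem 3.1]. It states that the error for every recourse function is nevertheless at most

$$\mathcal C\,\beta_{1,d}\,K^{-1}(\log K)^{2(d-1)},\tag{5}$$

where $\mathcal C$ bounds the $L_2$ norm of the optimal dual solution. The argument there smooths $\rho$ and passes to the limit inside the $\mathcal W_d^1$ norm. That step is not valid: if the norms stayed bounded, weak compactness would place $\rho(x,\cdot)$ in $\mathcal W_d^1$. The statement itself also needs correction. In Appendix B we show that the dyadic trapezoidal sparse grid has order exactly $2/d$ on (4), up to logarithms. We also show that for $d\ge4$ no sequence of rules that are exact on affine functions satisfies (5) for all problems.

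We prove that a different choice of univariate rules gives an order higher than one. Our rules are graded towards the endpoints, and the mesh in coordinate $j$ is divided by a number $\lambda_j$. The explicit choice is

$$\lambda=(\sqrt2,\sqrt3,\sqrt5,\dots),\tag{6}$$

the square roots of the first $d$ primes. Let $\kappa$ be the largest dimension of a second stage dual optimal set, or $1$ if all these sets are points. Suppose that $X$ is compact and convex, $\rho$ is finite, and $P$ is uniform on $[0,1]^d$. Our results are the following.

1) With the dilation (6), the uniform error is $O(K^{-1-1/\kappa+\varepsilon})$ for every rational $Q$ and every $\varepsilon>0$. For each real $Q$, the same holds for almost every $\lambda\in[1,\infty)^d$. On (4), for instance, the error is $O(K^{-2+\varepsilon})$ in every dimension.

2) If $z$ also has quadratic growth, the global minimizers of (2) lie within $O(K^{-1+\varepsilon})$ of the solution set, and their optimality gap is $O(K^{-2+\varepsilon})$. This holds for every $\kappa$.

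3) For each $\kappa\le d$ there is a problem with integer data on which every $K$-point rule has error at least $8^{-\kappa-1}K^{-1-1/\kappa}$.

We know of no published bound of order higher than one for general problems (1) with $d\ge2$. The results are asymptotic, and the constants depend on $d$ and on the problem. As usual for sparse grids, some weights may be negative, so (2) need not be convex.

Several ingredients come from earlier work. Cubature on lattices whose duals avoid a hyperbolic cross is due to Frolov [12], and averaging over coordinate dilations was used by Krieg and Novak [13]. Fourier estimates along chains of faces appear in Skriganov [14] and in [7, Lemma 16]. Skriganov [14] and Borda [15] apply Diophantine approximation of algebraic numbers to lattice points in polytopes. A sparse grid, however, involves lattices of every dyadic shape, and the kinks of $\rho$ may lie in any rational position relative to the axes. Propositions 2.1 and 2.3 provide estimates that cover all these cases.

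Section 2 defines the rule and proves the local estimates. Section 3 proves the convergence rates and the lower bound, and Section 4 concludes. Appendix A treats smooth densities on the cube and normal distributions.

## 2. Dilated Sparse Grid

We make the following assumptions on (1).

A1: $X$ is nonempty, compact and convex.

A2: $\rho(x,\xi)$ is finite for all $x\in X$ and $\xi\in[0,1]^d$.

A3: $P$ is the uniform distribution on $[0,1]^d$.

By A2, $Q$ has rank $d$, and $D=\{u:Q^Tu\le s\}$ is a nonempty pointed polyhedron. Duality gives $\rho(x,\xi)=\phi(\xi+Tx)$, where $\phi(\zeta)=\max_{u\in D}u^T\zeta$. Let $F(\zeta)$ be the face of $D$ on which the maximum is attained. The *degeneracy* of the problem is

$$\kappa=\max\Big\{1,\ \max_{x\in X,\ \xi\in(0,1)^d}\dim F(\xi+Tx)\Big\}.$$

Thus $1\le\kappa\le d$. By complementary slackness, $\kappa\le b$ whenever $b\ge1$ and each second stage problem has an optimal basic solution with at most $b$ vanishing basic variables.

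We write $|\cdot|$ for the Euclidean norm, $|k|_1=\sum_jk_j$ for $k\in\mathbb N_0^d$, and $\hat g(\omega)=\int g(t)\mathrm e^{-2\pi\mathrm i\omega^Tt}\mathrm dt$. Constants $C$ may depend on the problem, on $\lambda$, and on fixed exponents such as $\varepsilon$. They never depend on $x$, on $\omega$, or on any level index.

**The rule.** Fix a nondecreasing $\tau\in C^\infty(\mathbb R)$ with $\tau=0$ on $(-\infty,1/3]$ and $\tau(t)+\tau(1-t)=1$. The function $\chi(t)=\tau(2t)-\tau(t)$ is nonnegative and supported in $[1/6,2/3]$. Telescoping gives

$$\sum_{q\ge0}\big[\chi(2^qt)+\chi(2^q(1-t))\big]=1,\qquad0<t<1.\tag{7}$$

Let $\lambda\in[1,\infty)^d$ and $\Lambda=\operatorname{diag}(\lambda)$. For univariate functions, define

$$R_{j,k}g=\frac1{\lambda_j2^k}\sum_{i\in\mathbb Z}g\Big(\frac i{\lambda_j2^k}\Big),\qquad U_{j,l}f=\sum_{q=0}^{2l+1}2^{-q}R_{j,\,l-\lfloor q/2\rfloor}\Big[\chi(t)\big(f(2^{-q}t)+f(1-2^{-q}t)\big)\Big],$$

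and set $R_{j,-1}=U_{j,-1}=0$. The rules $U_{j,l}$ are nested, have positive weights, and use at most $8\lambda_j2^l$ nodes, all in $(0,1)$. The *dilated sparse grid* is their Smolyak combination

$$A_n=\sum_{|l|_1\le n}\ \bigotimes_{j=1}^d(U_{j,l_j}-U_{j,l_j-1}).$$

Its number of nodes satisfies

$$K\le C\,2^n(n+1)^{d-1}.\tag{8}$$

We consider only levels $n$ with $K\ge1$.

**Admissible dilations.** A *flag* is a chain $\mathcal E=(E_1\subset\dots\subset E_d)$ of subspaces spanned by columns of $Q$, with $\dim E_i=i$. Given a flag and an ordering of the coordinates, Gaussian elimination produces a basis $v_1,\dots,v_d$ with $v_i\in E_i$ whose first nonzero coordinates occupy distinct positions. Fix one such basis for each flag and each ordering, and take it rational if $Q$ is rational.

For a nonzero integer $m$, let $[m]_2$ be the largest power of two dividing $m$. We call $\lambda$ *admissible for $Q$* if, for each of these finitely many bases and each $\varepsilon>0$, there is $C$ with

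$$\prod_{i=1}^d\big(1+|v_i^T\Lambda m|\big)\ge C^{-1}|m|^{-\varepsilon}\prod_{j=1}^d[m_j]_2\qquad\text{for all }m\in(\mathbb Z\setminus\{0\})^d.\tag{9}$$

We use the following case of the subspace theorem of Schmidt [16] and Schlickewei [17], for the real and the 2-adic absolute values.

**Theorem 2.1.** *Let $L_1,\dots,L_p$ be linearly independent linear forms in $p$ variables with real algebraic coefficients. Let $M_1,\dots,M_p$ be linearly independent linear forms in the same variables with integer coefficients, and let $\varepsilon>0$. With finitely many exceptions, the points $y\in\mathbb Z^p$ satisfying $\prod_jM_j(y)\ne0$ and*

$$\prod_{i=1}^p|L_i(y)|\le|y|^{-\varepsilon}\prod_{j=1}^p[M_j(y)]_2$$

*lie in finitely many proper rational subspaces.*

**Proposition 2.1.** *The dilation (6) satisfies (9) for every rational basis $v_1,\dots,v_d$. Hence it is admissible for every rational $Q$.*

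*Proof.* Fix $\varepsilon$. For every rational subspace $W\subset\mathbb R^d$, we prove (9) for $m\in W$, with a constant depending on $W$. We use induction on $p=\dim W$. The case $p=0$ is vacuous.

Let the columns of $B\in\mathbb Z^{d\times p}$ be a basis of the lattice $W\cap\mathbb Z^d$. Write $m=By$, so that $|y|\le C|m|$. Put

$$L_i(y)=v_i^T\Lambda By,\qquad M_j(y)=e_j^TBy,\qquad1\le i,j\le d,$$

where $e_j$ is the $j$th unit vector. Both families have rank $p$. For a family of forms, let $\operatorname{nul}$ denote its size minus its rank. This is the dimension of its space of linear relations, and it cannot decrease when the family is enlarged.

*Step 1.* For $I\subset\{1,\dots,d\}$, let $Z(I)$ be the set of $j$ such that $M_j\in\operatorname{span}\{L_i:i\in I\}$. We claim that

$$\operatorname{nul}(L_i)_{i\in I}\le\operatorname{nul}(M_j)_{j\in Z(I)}.\tag{10}$$

Let $V_I$ have rows $v_i^T$, $i\in I$, and put $Y(\mu)=V_I\operatorname{diag}(\mu)B$. By the Cauchy–Binet formula, each minor of $Y(\mu)$ is a rational linear combination of squarefree monomials in $\mu$. Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [18]. A minor that vanishes at $\mu=\lambda$ therefore vanishes identically. So the rank of $Y(\mu)$ is maximal at $\lambda$.

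Let $j\notin Z(I)$, so that $e_j^TB$ is outside the row space of $Y(\lambda)$. If $V_Ie_j$ were also outside the column space, the matrix

$$Y(\lambda+e_j)=Y(\lambda)+(V_Ie_j)(e_j^TB)$$

would have larger rank. Hence $V_Ie_j$ lies in the column space of $Y(\lambda)$.

Consequently, $a^TY(\lambda)=0$ implies $a^TV_Ie_j=0$ for all $j\notin Z(I)$. The vector $a^TV_I\Lambda$ is then supported on $Z(I)$ and annihilates $B$, so it is a relation among the $M_j$, $j\in Z(I)$. The map $a\mapsto a^TV_I\Lambda$ is injective, and (10) follows.

*Step 2.* Fix $y$ with all $M_j(y)\ne0$. List the $L_i$ in nondecreasing order of $|L_i(y)|$, and keep each form that is independent of its predecessors. Let $I^*$ index the $p$ forms kept. Define $J^*$ from the $M_j$ in the same way.

For $t\ge0$, put $I_t=\{i:|L_i(y)|\le t\}$ and $J_t=\{j:|M_j(y)|\le t\}$. The corresponding families have nullities $\#(I_t\setminus I^*)$ and $\#(J_t\setminus J^*)$. Moreover $Z(I_t)\subset J_{Ct}$, with $C$ independent of $y$ and $t$. Thus (10) gives

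$$\#(I_t\setminus I^*)\le\#(J_{Ct}\setminus J^*)\qquad\text{for all }t\ge0.$$

For each $b\le d-p$, the $b$th smallest of the numbers $|M_j(y)|$, $j\notin J^*$, is therefore at most $C$ times the $b$th smallest of the numbers $|L_i(y)|$, $i\notin I^*$. Multiplying these inequalities gives

$$\prod_{i\notin I^*}|L_i(y)|\ge C^{-1}\prod_{j\notin J^*}|m_j|\ge C^{-1}\prod_{j\notin J^*}[m_j]_2.\tag{11}$$

*Step 3.* Apply Theorem 2.1 to each of the finitely many possible pairs $(I^*,J^*)$. Outside finitely many points and finitely many proper rational subspaces of $W$, we obtain

$$\prod_{i\in I^*}|L_i(y)|\ge|y|^{-\varepsilon}\prod_{j\in J^*}[m_j]_2.$$

Together with (11), this gives (9). The exceptional points are absorbed into $C$, and the induction hypothesis covers the exceptional subspaces. □

**Proposition 2.2.** *For every real $Q$ of rank $d$, almost every $\lambda\in[1,\infty)^d$ is admissible.*

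*Proof.* Fix a basis, a number $\delta\in(0,1/2)$, and a box $\mathcal B=\prod_j[b_j,2b_j]$ with $b_j\ge1$. Put $\Pi(\omega)=\prod_i(1+|v_i^T\omega|)$. Then $\Pi^{-1-\delta}$ is integrable.

For any $t>0$, the sum of $1/m$ over the integers $m\in[t,2t]$ is at most $2$. The substitution $\omega_j=\lambda_j2^{l_j}m_j$ therefore gives, for $l\in\mathbb N_0^d$,

$$\int_{\mathcal B}\ \sum_{m\in(\mathbb Z\setminus\{0\})^d}\Pi\big((\lambda_j2^{l_j}m_j)_j\big)^{-1-\delta}\,\mathrm d\lambda\le2^{d-|l|_1}\int_{\mathbb R^d}\Pi^{-1-\delta}.$$

Multiply by $2^{(1-\delta)|l|_1}$ and sum over $l$. For almost every $\lambda\in\mathcal B$, the resulting double series converges, so its terms are bounded. With $N=\prod_j[m_j]_2\le|m|^d$, this yields

$$\Pi(\Lambda m)\ge C^{-1}N^{(1-\delta)/(1+\delta)}\ge C^{-1}N|m|^{-2d\delta}.$$

It remains to take countably many boxes, a sequence $\delta\to0$, and the finitely many bases. □

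**Sums over frequencies.** For the rest of this section, $\lambda$ is admissible for $Q$. For $q\in\mathbb N_0^d$ and $\sigma\in\{0,1\}^d$, put

$$S=\operatorname{diag}\big((-1)^{\sigma_j}2^{-q_j}\big).$$

Given a flag $\mathcal E$, let $P_i$ be the orthogonal projection onto $S^{-1}E_i$, and define

$$H_{\mathcal E}(\omega)=\prod_{i=1}^d\big(1+|P_i\omega|\big).$$

All constants below are independent of $q$ and $\sigma$. For $l\in\mathbb N_0^d$, put

$$\Gamma_l=\prod_{j=1}^d\lambda_j2^{l_j}\mathbb Z,\qquad\Gamma_l'=\{\omega\in\Gamma_l:\ \omega_j\ne0\text{ whenever }l_j>0\}.$$

**Lemma 2.1.** *Let $\varepsilon>0$. If $\omega\in\Gamma_k$ has no zero coordinate, then*

$$2^{|k|_1}\le C\big(2^{|q|_1}|\omega|\big)^\varepsilon H_{\mathcal E}(\omega).$$

*Proof.* Order the coordinates by nonincreasing $q_j$, and take the basis attached to this ordering and to $\mathcal E$. Let $j(i)$ be the position of the first nonzero coordinate of $v_i$. Then $i\mapsto j(i)$ is a permutation, and $|S^{-1}v_i|\le C2^{q_{j(i)}}$.

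The integer vector $m=S^{-1}\Lambda^{-1}\omega$ satisfies $[m_j]_2\ge2^{q_j+k_j}$ and $|m|\le2^{|q|_1}|\omega|$. Since $v_i^T\Lambda m=(S^{-1}v_i)^TP_i\omega$, we have

$$1+|v_i^T\Lambda m|\le C2^{q_{j(i)}}\big(1+|P_i\omega|\big).$$

Multiply over $i$, apply (9), and cancel the factor $2^{|q|_1}$. □

**Proposition 2.3.** *For $1\le\beta<\alpha$ and $\delta>0$,*

$$\sum_{\omega\in\Gamma_l'}H_{\mathcal E}(\omega)^{-\alpha}\le C\,2^{\delta|q|_1-\beta|l|_1}.$$

*Proof.* For $r\in\mathbb N_0^d$, consider the norm $\|\omega\|_r=\max_i2^{-r_i-1}|P_i\omega|$. It satisfies

$$\|\omega\|_r\le|\omega|\le2^{|r|_1+1}\|\omega\|_r,\qquad H_{\mathcal E}(\omega)\le2^{|r|_1}(1+2\|\omega\|_r)^d.\tag{12}$$

Let $N_r$ be the number of $\omega\in\Gamma_l'$ with $\|\omega\|_r\le1$. We first show that, for every $\varepsilon>0$,

$$N_r\le C\,2^{\varepsilon|q|_1+(1+2\varepsilon)|r|_1-|l|_1}.\tag{13}$$

Assume $N_r>0$ and take one of the points counted. If its $j$th coordinate is zero, then $l_j=0$, and we replace that coordinate by $\lambda_j$. This gives $v\in\Gamma_l$ with no zero coordinate and $\|v\|_r\le1+|\lambda|$.

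Starting from $k=l$, we repeat the following step as long as $\Gamma_k$ contains a vector $u\ne0$ with $\|u\|_r\le2$. Throughout, $v$ lies in $\Gamma_k$ and has no zero coordinate.

By halving $u$ if necessary, we may assume that $u\notin\Gamma_{k+e_j}$ for some $j$. This sublattice has index two in $\Gamma_k$. Hence $v+tu\in\Gamma_{k+e_j}$ for exactly $d+1$ of the integers $t\in\{0,\dots,2d+1\}$. At most $d$ values of $t$ make a coordinate of $v+tu$ vanish. Choose $t$ so that $v+tu\in\Gamma_{k+e_j}$ and no coordinate vanishes, and replace $(k,v)$ by $(k+e_j,v+tu)$.

Whenever $k_j$ is increased, $2^{k_j}\le|u_j|\le2^{|r|_1+2}$. So the process stops after at most $d(|r|_1+3)$ steps. Each step adds at most $4d+2$ to $\|v\|_r$, and at the end $\|v\|_r\le C(1+|r|_1)$.

For the final $k$, distinct points counted by $N_r$ lie in distinct cosets of $\Gamma_k$ in $\Gamma_l$, because their difference has norm at most $2$. Thus $N_r\le2^{|k|_1-|l|_1}$. Lemma 2.1 applied to $v$, together with (12), gives

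$$2^{|k|_1}\le C\,2^{\varepsilon|q|_1+(1+\varepsilon)|r|_1}(1+|r|_1)^{d+\varepsilon}.$$

This proves (13).

Now assign to each $\omega$ the index $r$ with $r_i=\lfloor\log_2(1+|P_i\omega|)\rfloor$. Then $\|\omega\|_r\le1$ and $H_{\mathcal E}(\omega)\ge2^{|r|_1}$. Since $N_r$ is a nonnegative integer, $N_r\le N_r^\beta$. The sum in the proposition is therefore at most

$$\sum_r2^{-\alpha|r|_1}N_r^\beta\le C\,2^{\beta\varepsilon|q|_1-\beta|l|_1}\sum_r2^{(\beta(1+2\varepsilon)-\alpha)|r|_1}.$$

Choose $\varepsilon$ with $\beta\varepsilon\le\delta$ and $\beta(1+2\varepsilon)<\alpha$. □

**Fourier transform of the recourse function.** Put $J=[1/6,2/3]^d$ and $\psi(t)=\prod_j\chi(t_j)$. Note that $\sigma+SJ\subset(0,1)^d$. Define

$$g_x(t)=g_x^{q,\sigma}(t)=\psi(t)\,\phi(\sigma+St+Tx),$$

extended by zero outside $J$. This function is Lipschitz on $\mathbb R^d$.

The normal cone $N_F$ of a nonempty face $F$ of $D$ is generated by columns of $Q$ and has dimension $d-\dim F$. We call the polyhedron $\{t:\sigma+St+Tx\in N_F\}$ a *cell*. Its direction space is $S^{-1}\operatorname{span}N_F$, and its faces are again cells. The $d$-dimensional cells cover $J$ and have disjoint interiors. On each of them, $\phi(\sigma+St+Tx)=u^T(\sigma+St+Tx)$ for a vertex $u$ of $D$.

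If $\zeta\in N_F$, then $F\subset F(\zeta)$. Therefore

$$\text{every cell that meets }J\text{ has dimension at least }d-\kappa.\tag{14}$$

For a cell $G$, let $\omega_G$ be the projection of $\omega$ onto its direction space, and put $a_G=1+|\omega_G|$. Write $\mathcal I_G(\eta)=\int_G\eta(t)\mathrm e^{-2\pi\mathrm i\omega^Tt}\mathrm dt$, with respect to Lebesgue measure of dimension $\dim G$.

**Lemma 2.2.** *If $G$ is a cell of dimension $p$ and $\eta$ is smooth and supported in $J$, then*

$$|\mathcal I_G(\eta)|\le C\|\eta\|_{C^{2dp}}\sum a_{G_b}^{-2d}\prod_{i=b+1}^pa_{G_i}^{-1}.$$

*The sum runs over $0\le b\le p$ and all chains of cells $G_b\subset\dots\subset G_p=G$ with $\dim G_i=i$ and $G_b\cap J\ne\emptyset$.*

*Proof.* We use induction on $p$. If $G$ misses $J$, the integral is zero. Otherwise, the $p$-dimensional volume of $G\cap J$ is bounded in terms of $d$. So the chain consisting of $G$ alone gives the bound when $|\omega_G|\le1$. This includes the case $p=0$.

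If $|\omega_G|>1$, put $\vartheta=\omega_G/|\omega_G|$. The divergence theorem gives

$$2\pi\mathrm i\,|\omega_G|\,\mathcal I_G(\eta)=\mathcal I_G(\partial_\vartheta\eta)-\sum_{G'}(\vartheta^T\nu_{G'})\,\mathcal I_{G'}(\eta),$$

where $G'$ runs over the facets of $G$ and $\nu_{G'}$ is the outer unit normal. Apply this identity $2d$ times to the integral over $G$. The remaining integral over $G$ contributes at most $C\|\eta\|_{C^{2d}}a_G^{-2d}$. Each boundary term is at most $Ca_G^{-1}|\mathcal I_{G'}(\partial_\vartheta^j\eta)|$ for some $j<2d$, and the induction hypothesis applies to it. □

**Proposition 2.4.** *Let $H=\min_{\mathcal E}H_{\mathcal E}$. For all $x,x'\in X$,*

$$|\hat g_x(\omega)|\le C\,H(\omega)^{-1-1/\kappa},\qquad|\hat g_x(\omega)-\hat g_{x'}(\omega)|\le C\,|x-x'|\,H(\omega)^{-1}.$$

*Proof.* Consider a chain in Lemma 2.2 with $p=d$. The spans of its cones can be completed to a flag $\mathcal E$ by choosing independent columns of $Q$ in the smallest span. Put $a_i=1+|P_i\omega|$ and $a_0=1$. Then $a_{G_i}=a_i$ for $i\ge b$, and $a_0\le a_1\le\dots\le a_d=1+|\omega|$.

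By (14), $d-b\le\kappa$. Hence

$$a_b^{2d}\ge\Big(\prod_{i\le b}a_i\Big)^2,\qquad a_d\ge\Big(\prod_{i>b}a_i\Big)^{1/\kappa}.$$

It follows that

$$a_b^{2d}\prod_{i>b}a_i\ge H(\omega),\qquad(1+|\omega|)\,a_b^{2d}\prod_{i>b}a_i\ge H(\omega)^{1+1/\kappa}.\tag{15}$$

On each $d$-dimensional cell, $g_x$ and its weak first derivatives agree with smooth functions supported in $J$. The $C^{2d^2}$ norms of these functions are bounded uniformly in $q$, $\sigma$ and $x$, because $\|S\|\le1$ and $X$ is bounded. Also,

$$(1+|\omega|)\,|\hat g_x(\omega)|\le|\hat g_x(\omega)|+\sum_j|\widehat{\partial_jg_x}(\omega)|.$$

Lemma 2.2 and the second inequality in (15) now give the first claim.

For the second claim, put $x_h=x'+h(x-x')\in X$ for $0\le h\le1$. For almost every $t\in J$,

$$g_x(t)-g_{x'}(t)=\int_0^1\psi(t)\,\nabla\phi(\sigma+St+Tx_h)^TT(x-x')\,\mathrm dh.$$

On each $d$-dimensional cell belonging to $x_h$, the integrand is $\psi$ times a constant of modulus at most $C|x-x'|$. Apply Lemma 2.2 and the first inequality in (15), and integrate over $h$. □

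For $k\in\mathbb N_0^d$, put $\Delta_k=\bigotimes_j(R_{j,k_j}-R_{j,k_j-1})$.

**Theorem 2.2.** *Let $\lambda$ be admissible for $Q$, and let $\delta>0$. For $1\le\beta<1+1/\kappa$,*

$$|\Delta_kg_x^{q,\sigma}|\le C\,2^{\delta|q|_1-\beta|k|_1}.$$

*For $0<\theta<1$ and $1\le\beta<1+(1-\theta)/\kappa$,*

$$|\Delta_k(g_x^{q,\sigma}-g_{x'}^{q,\sigma})|\le C\,|x-x'|^\theta\,2^{\delta|q|_1-\beta|k|_1}.$$

*Proof.* By Proposition 2.4 and Proposition 2.3 with $l=0$, the function $\hat g_x$ is absolutely summable on $\Gamma_0$. Since $g_x$ is continuous and compactly supported, Poisson summation gives

$$\Big(\bigotimes_jR_{j,k_j}\Big)g_x=\sum_{\omega\in\Gamma_k}\hat g_x(\omega).$$

Taking the difference in a coordinate with $k_j\ge1$ leaves, up to sign, exactly the frequencies for which $\omega_j$ is an odd multiple of $\lambda_j2^{k_j-1}$. With $l_j=\max\{k_j-1,0\}$, we obtain

$$|\Delta_kg_x|\le\sum_{\omega\in\Gamma_l'}|\hat g_x(\omega)|\le C\sum_{\mathcal E}\sum_{\omega\in\Gamma_l'}H_{\mathcal E}(\omega)^{-1-1/\kappa}.$$

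Proposition 2.3 gives the first bound, since $|l|_1\ge|k|_1-d$.

A weighted geometric mean of the two estimates in Proposition 2.4 gives

$$|\hat g_x-\hat g_{x'}|\le C\,|x-x'|^\theta H^{-1-(1-\theta)/\kappa}.$$

The same argument then proves the second bound. □

## 3. Convergence Rate Beyond First Order

Let $\tilde z_K$ be the objective in (2) formed with the nodes and weights of $A_n$. Put

$$\operatorname{err}_n(x)=z(x)-\tilde z_K(x)=\int_{[0,1]^d}\rho(x,\xi)\,\mathrm d\xi-A_n\rho(x,\cdot).$$

We begin with the objective function.

**Theorem 3.1.** *Assume A1–A3, and let $\lambda$ be admissible for $Q$. This holds for the dilation (6) if $Q$ is rational, and for almost every $\lambda\in[1,\infty)^d$ if $Q$ is real. Then for every $\varepsilon>0$ there is a constant $C$ such that*

$$\sup_{x\in X}|\operatorname{err}_n(x)|\le C\,K^{-1-1/\kappa+\varepsilon}.\tag{16}$$

*Moreover, for every $\theta\in(0,1)$ there is a constant $C$ such that*

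$$|\operatorname{err}_n(x)-\operatorname{err}_n(x')|\le C\,|x-x'|^\theta K^{-1}\qquad\text{for all }x,x'\in X.\tag{17}$$

*Proof.* The statements on admissibility are Propositions 2.1 and 2.2. By (7) and the convergence of Riemann sums,

$$\int_{[0,1]^d}\rho(x,\xi)\,\mathrm d\xi=\sum_{\sigma,q}2^{-|q|_1}\int g_x^{q,\sigma}=\sum_{\sigma,q,k}2^{-|q|_1}\Delta_kg_x^{q,\sigma}.$$

The last series converges absolutely by Theorem 2.2. By the definition of $U_{j,l}$, the value $A_n\rho(x,\cdot)$ is the part of this series with

$$|k|_1+\sum_j\lfloor q_j/2\rfloor\le n.$$

Every omitted term therefore has $|k|_1+|q|_1/2>n$.

Choose $1<\gamma<\beta<1+1/\kappa$. Since $\beta<2$, we may apply Theorem 2.2 with $\delta=1-\beta/2$. This gives

$$|\operatorname{err}_n(x)|\le C\sum_{|k|_1+|q|_1/2>n}2^{-\beta(|k|_1+|q|_1/2)}\le C\,2^{-\gamma n}\sum_{k,q}2^{-(\beta-\gamma)(|k|_1+|q|_1/2)}\le C\,2^{-\gamma n}.$$

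Taking $\gamma$ close to $1+1/\kappa$ and using (8) proves (16).

For (17), choose $1<\gamma<\beta<1+(1-\theta)/\kappa$ and use the second bound of Theorem 2.2. The same summation gives $C|x-x'|^\theta2^{-\gamma n}$, and $2^{-\gamma n}\le C/K$ by (8). □

The error is linear in the integrand, so (16) extends to finite sums of recourse functions that each satisfy the hypotheses with degeneracy at most $\kappa$. For example, with the dilation (6), every function $\sum_i|a_i^T(\xi+Tx)|$ with rational $a_i$ is integrated with error $O(K^{-2+\varepsilon})$, however its kinks intersect.

We turn to optimal values and solutions. Let $z^*$ and $X^*$ be the optimal value and the solution set of (1). Let $\tilde z_K^*$ be the optimal value of (2), and let $\tilde x_K$ be any global minimizer of (2). Minimizers exist because both objectives are continuous on $X$.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, for every $\varepsilon>0$,*

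$$|z^*-\tilde z_K^*|\le C\,K^{-1-1/\kappa+\varepsilon}.$$

*Proof.* The minima of two functions on $X$ differ by at most their uniform distance. Apply (16). □

**Theorem 3.3.** *Assume the hypotheses of Theorem 3.1, and let $\varepsilon>0$.*

1) *We have $0\le z(\tilde x_K)-z^*\le CK^{-1-1/\kappa+\varepsilon}$, and every cluster point of $(\tilde x_K)$ lies in $X^*$.*

2) *Suppose also that $z(x)\ge z^*+\mu\operatorname{dist}(x,X^*)^2$ on $X$ for some $\mu>0$. Then*

$$\operatorname{dist}(\tilde x_K,X^*)\le C\,K^{-1+\varepsilon},\qquad z(\tilde x_K)-z^*\le C\,K^{-2+\varepsilon}.$$

*Proof.* Let $x^*$ be a point of $X^*$ nearest to $\tilde x_K$. Since $\tilde z_K(\tilde x_K)\le\tilde z_K(x^*)$,

$$0\le z(\tilde x_K)-z^*\le\operatorname{err}_n(\tilde x_K)-\operatorname{err}_n(x^*).$$

Part 1 follows from (16) and the continuity of $z$.

For part 2, put $h=|\tilde x_K-x^*|$. By (17),

$$\mu h^2\le z(\tilde x_K)-z^*\le C\,h^\theta K^{-1}.$$

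Thus $h\le CK^{-1/(2-\theta)}$ and $z(\tilde x_K)-z^*\le CK^{-2/(2-\theta)}$. Take $\theta$ close to $1$. □

Deducing part 2 from an increment bound is a standard stability argument; see Shapiro [19]. Schultz [20] gives conditions under which the expected recourse function is strongly convex.

Finally, we show that the exponent in (16) cannot be improved on the class of problems with degeneracy $\kappa$, even by rules tailored to the problem. The proof uses the classical device of a function that vanishes at all nodes.

**Theorem 3.4.** *For each $1\le\kappa\le d$ there is a problem with integer data, satisfying A1–A3 and having degeneracy $\kappa$, such that any $K$ nodes and any real weights give*

$$\sup_{x\in X}|z(x)-\tilde z_K(x)|\ge8^{-\kappa-1}K^{-1-1/\kappa}.$$

*Proof.* Let $X=[0,1]^d$. In the second stage, minimize $y_0$ over nonnegative variables subject to

$$y_0-y_j=\xi_j-x_j\quad(j\le\kappa),\qquad y_j^+-y_j^-=\xi_j-x_j\quad(j>\kappa).$$

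The set $D$ is a simplex of dimension $\kappa$, and all of it is optimal when $\xi=x$. Only the first $\kappa$ coordinates affect the cost, and

$$\phi(\zeta)=\max\{0,\zeta_1,\dots,\zeta_\kappa\}=\int_0^\infty\Big(1-\prod_{j\le\kappa}\mathbf 1\{\zeta_j\le t\}\Big)\mathrm dt.$$

Apply to $\phi$ the backward differences with steps $he_1,\dots,he_\kappa$ and $h(e_1+\dots+e_\kappa)$. Up to sign, the result is

$$f(\zeta)=\int_0^h\prod_{j\le\kappa}\mathbf 1\{t<\zeta_j\le t+h\}\,\mathrm dt.$$

So $f$ is a sum of $2^{\kappa+1}$ terms $\pm\phi(\zeta-a)$ with $a\in[0,2h]^\kappa$. It vanishes outside $(0,2h)^\kappa$ and has integral $h^{\kappa+1}$.

Take $M=\lfloor K^{1/\kappa}\rfloor+1\le2K^{1/\kappa}$ and $h=1/(2M)$. Among the $M^\kappa$ open grid cubes of side $2h$ in $[0,1]^\kappa$, one contains no projected node. The translate of $f$ to that cube has quadrature error $h^{\kappa+1}$. It is a signed sum of $2^{\kappa+1}$ functions $\rho(x,\cdot)$ with $x\in X$. One of these functions has error at least $(h/2)^{\kappa+1}\ge8^{-\kappa-1}K^{-1-1/\kappa}$. □

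## 4. Conclusions

Under A1–A3, one explicit sparse grid attains every order below $1+1/\kappa$ on all two-stage linear programs with a rational recourse matrix and degeneracy $\kappa$. Almost every dilation does the same for a given real matrix. The exponent is optimal on this class of problems, and under quadratic growth the optimality gap has every order below two. The choice of univariate rules matters: on example (4), the order rises from $2/d$ to $2-\varepsilon$.

The subspace theorem gives no effective constant. Our analysis therefore does not say how many scenarios are needed before the asymptotic rate is seen.

## Appendix A. Densities and Truncation

A nonlinear change of variables would bend the kinks of $\rho$, so we put the density into the weights instead. Assume A1, and let $\lambda$ be admissible for $Q$. The conclusions of Theorems 3.1–3.3, with integrals taken with respect to $P$, hold in the following two cases.

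*Smooth densities on the cube.* Suppose A2 holds and $P$ has a density $p\in C^\infty([0,1]^d)$. Use the rule $f\mapsto A_n(pf)$. In Proposition 2.4, the cutoff $\psi(t)$ becomes $\psi(t)p(\sigma+St)$. It is supported in $J$, and its derivatives are bounded uniformly in $q$ and $\sigma$. No other property of $\psi$ is used there, so the proofs apply unchanged.

*Normal distributions.* Suppose $P$ has a nondegenerate normal density $p$ and $\phi$ is finite on $\mathbb R^d$. Put $\kappa=\max\{1,\dim D\}$, so that every cell has dimension at least $d-\kappa$. Choose a smooth $\psi_0\ge0$ supported in $J$ whose translates $\psi_\nu=\psi_0(\cdot-\nu/4)$, $\nu\in\mathbb Z^d$, sum to one. Use the rule

$$f\mapsto\sum_{|k|_1\le n}\ \sum_{|\nu|\le n}\Delta_k(\psi_\nu\,p\,f),$$

which has $K=O(2^nn^{2d-1})$ nodes.

Lemma 2.2 holds with the same constant on every translate of $J$. On $J+\nu/4$, the required derivatives of $\psi_\nu p$, and of its products with the affine pieces of $\rho(x,\cdot)$, are $O(\mathrm e^{-b|\nu|^2})$ for some $b>0$. Proposition 2.4 and Theorem 2.2, with $S=I$, therefore apply to $\psi_\nu p\rho(x,\cdot)$ with this additional factor.

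Summing over $\nu$ and over $|k|_1>n$ gives the bounds $C2^{-\gamma n}$ and $C|x-x'|^\theta2^{-\gamma n}$ from the proof of Theorem 3.1. The integrals omitted for $|\nu|>n$ contribute a function of $x$ whose size and Lipschitz constant are $O(\mathrm e^{-bn^2/2})$. Hence (16) and (17) hold, and Theorems 3.2 and 3.3 follow as before.

## Appendix B. Failure of the First Order Bound

Let $a\ne0$ be a rational vector, and let $b_1,\dots,b_{d-1}$ be a rational basis of $a^\perp$. Then

$$|a^T(\xi-x)|=\min\Big\{y_0^++y_0^-:\ (y_0^+-y_0^-)\frac a{|a|^2}+\sum_{i=1}^{d-1}(y_i^+-y_i^-)b_i=\xi-x,\ y\ge0\Big\}.\tag{18}$$

Take $X=[0,1]^d$. This problem has a rational recourse matrix of full row rank, complete recourse, and strictly positive feasible points, as assumed in [11]. Its dual feasible set is the segment $[-a,a]$. Hence $\kappa=1$, and the constant in (5) is $\mathcal C=|a|$.

Let $A_n^{\mathrm{tr}}$ be the Smolyak rule built from trapezoidal rules with $2^l$ equal subintervals, $l\ge0$. It has $K\asymp2^nn^{d-1}$ nodes, is exact on affine functions, and satisfies (3) with $r=1$.

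**Proposition B.1.** *On example (4), the uniform error of $A_n^{\mathrm{tr}}$ lies between two positive multiples of $4^{-n/d}$. For $d\ge3$ it is therefore not $O(K^{-1}(\log K)^{2(d-1)})$.*

*Proof.* On a convex univariate function with Lipschitz constant $1$, the trapezoidal rule of level $l$ has error $O(4^{-l})$. Each difference of consecutive rules has norm at most $2$ on $C[0,1]$. So the tensor difference with multi-index $l$, applied to (4), is $O(4^{-\max_jl_j})$. There are at most $(dk-n)^d$ indices with $|l|_1>n$ and $\max_jl_j=k$, and there are none unless $k>n/d$. Summing over $k$ gives the upper bound.

For the lower bound, put $k=\lfloor n/d\rfloor$ and $G(t)=\cos(2\pi2^kt)$. On $\mathrm e^{2\pi\mathrm i2^kt}$, the univariate differences equal $1$ at level $0$, equal $-1$ at level $k+1$, and vanish at all other levels. With $r=\lfloor n/(k+1)\rfloor\le d-1$, we get

$$A_n^{\mathrm{tr}}\,G\Big(\sum_j\xi_j\Big)=\sum_{i=0}^r(-1)^i\binom di=(-1)^r\binom{d-1}r.$$

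This has modulus at least $1$, whereas the integral is zero.

On $[0,d]$, the function $G(t)$ differs from $\frac12\int_0^dG''(b)|t-b|\,\mathrm db$ by an affine function. Since $|G''|\le4\pi^24^k$, some $b\in[0,d]$ gives an error of at least $(2\pi^2d)^{-1}4^{-k}$ on $|\sum_j\xi_j-b|$. Every such $b$ equals $\sum_jx_j$ for some $x\in X$. □

The next bound applies to all the usual sparse grids, including those based on Gauss or Clenshaw–Curtis rules. Its exponent is familiar from the approximation of zonoids [21], and the proof uses the Radon transform estimate of [22]. We include it to show that the constant in (16) cannot be made uniform in $Q$.

**Proposition B.2.** *Let a rule with $K$ nodes in $[0,1]^d$ be exact on affine functions. There is a rational $a$ with $0<|a|\le1$ for which its uniform error on (18) is at least $C_d^{-1}K^{-1/2-3/(2d)}$, where $C_d$ depends only on $d$. Hence, for $d\ge4$ and large $K$, the rule violates (5) on some problem.*

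*Proof.* Let $\nu$ be Lebesgue measure on the cube minus the rule. For a unit vector $a$, put

$$h_a(b)=\int|a^T\xi-b|\,\nu(\mathrm d\xi).$$

By exactness, $h_a$ vanishes outside $a^T[0,1]^d$. Let $\eta=\sup_{a,b}|h_a(b)|$.

The distribution $h_a''$ is twice the image of $\nu$ under $\xi\mapsto a^T\xi$. Thus $|\hat\nu(ra)|=2\pi^2r^2|\hat h_a(r)|$. Plancherel's theorem and polar coordinates give

$$\int|\hat\nu(\omega)|^2|\omega|^{-d-3}\,\mathrm d\omega\le C_d\,\eta^2.$$

Put $M=\lceil(2K)^{1/d}\rceil$. At least half of the $M^d$ open grid cubes of side $1/M$ contain no node. Place a copy of a fixed nonnegative smooth bump, rescaled in the variable only, in each of them, and call the sum $f$. Then $\int f\,\mathrm d\nu\ge C_d^{-1}$.

Since the supports are disjoint, $\int|\hat f|^2|\omega|^{2j}\mathrm d\omega\le C_dM^{2j}$ for $j=0$ and $j=d+3$. The Cauchy–Schwarz inequality gives $\int|\hat f|^2|\omega|^{d+3}\mathrm d\omega\le C_dM^{d+3}$. A second application gives

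$$C_d^{-1}\le\int|\hat f|\,|\hat\nu|\le C_d\,\eta\,M^{(d+3)/2}.$$

Thus $\eta\ge C_d^{-1}K^{-1/2-3/(2d)}$. The error is continuous in $a$, so a rational vector in the unit ball attains at least $\eta/2$. □
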